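# Self-training for multiple testing with side information under arbitrary dependence among the true nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procedures that learn from side information, such as AdaPT and RESET, owe their finite-sample guarantees to the independence of the true null p-values. We show that this assumption can be dropped. SEEDS (Self-training from Examples and Estimates of Discovery Sets) lets any learning algorithm train repeatedly on randomly drawn confident discoveries and on noisy counts of them. It controls the false discovery rate or the false discovery exceedance in finite samples when the true nulls depend on one another in an arbitrary, unknown way, provided that each false null is tied to a limited number of them. We prove that (1) in nonparametric normal and beta mixture models, SEEDS asymptotically makes as many discoveries as the Benjamini–Hochberg procedure with optimal weights and no logarithmic correction, (2) every procedure that is valid under such dependence can be retraced by self-training, and (3) for sparse signals on a tree, SEEDS has full power down to the exact signal strength below which no valid procedure has nontrivial power.

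**Keywords:** multiple hypothesis testing, side information, self-training, FDR control, FDX control, arbitrary dependence

## 1 Introduction

Consider null hypotheses $H_1,\dots,H_m$ with p-values $p_i$ and side information $\mathbf x_i$. Let $N$ index the true nulls and $S=[m]\setminus N$ the false nulls. A list of discoveries $R$ has false discovery proportion $\mathrm{FDP}=|R\cap N|/(|R|\vee1)$. A procedure controls the false discovery rate (FDR) at $\alpha\in(0,1)$ if $\mathbb E(\mathrm{FDP})\le\alpha$. It controls the false discovery exceedance (FDX) with confidence $1-\gamma$ if $\mathbb P(\mathrm{FDP}>\alpha)\le\gamma$.

Learning how the side information relates to the signals can add many discoveries. Freestone, Noble and Keich (2024) showed that their procedure, RESET, can do this with any learner and still control either error rate in finite samples. Their proof needs independent true nulls, and they show that this matters in practice. A random forest can recognize groups of nearly identical hypotheses and overshoot the FDR threshold. They add heuristics against this, and they leave two eQTL datasets out of their main comparison because of linkage disequilibrium.

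In this paper we remove the independence assumption. The idea is to train on positive examples only, drawn so sparingly from such confident discoveries that the learner most likely never meets a true null. Its training then coincides with a training on the false nulls alone, and the dependence among the true nulls becomes irrelevant. We call this approach *SEEDS*: Self-training from Examples and Estimates of Discovery Sets.

We prove that SEEDS controls the FDR or FDX for any learner (Theorem 1), and that some form of self-training is unavoidable (Theorem 2). With dense signals it matches the optimally weighted Benjamini–Hochberg procedure, although it does not know the weights and that procedure is not valid here (Theorem 3). With sparse, hierarchically clustered signals it attains the sharp threshold over all valid procedures (Theorem 4).

## 2 Background

Section 2.1 reviews multiple testing under dependence, first without and then with side information. Section 2.2 credits the ideas that we borrow from other areas.

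### 2.1 P-value based multiple testing under dependence

The BH procedure (Benjamini and Hochberg, 1995) controls the FDR under arbitrary dependence if $\alpha$ is divided by $\sum_{i\le m}1/i$ (BY; Benjamini and Yekutieli, 2001). BH needs this factor even when every hypothesis is null (Hommel, 1983). Lehmann and Romano (2005) control the FDX, with critical values of about $\alpha\gamma i/m$, under the following condition.

> (A0) Conditioned on the false null p-values, each true null p-value satisfies $\mathbb P(p_i\le t)\le t$ for all $t\in[0,1]$.

This condition says nothing about the joint law of the true nulls. It is what remains of RESET's assumption on p-values once independence and monotone densities are no longer required. Su (2018) studies the opposite situation, where the dependence among the true nulls is restricted and their dependence on the false nulls is not. Other finite-sample methods need a known dependence model (Fithian and Lei, 2022) or a known dependency graph (IndBH; Nguyen and Fithian, 2025).

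#### 2.1.1 Extension to side information

AdaPT (Lei and Fithian, 2018) and RESET estimate the number of false discoveries from large p-values. Such mirror estimates can give an FDR near $1/2$ under positive dependence, even without learning (Zhang, 2026). AdaFDR has an asymptotic guarantee under weak dependence (Zhang, Xia and Zou, 2019). The result closest to ours is IHW-BY (Ignatiadis and Huber, 2021). It allows arbitrary dependence within folds that are known to be independent, and it keeps the logarithmic factor. Table 1 compares the finite-sample methods.

**Table 1.** Procedures with finite-sample error control.

| Method | Dependence among true nulls | Learns from side information | $\log m$ factor |
|---|---|---|---|
| BY | arbitrary | no | yes |
| Lehmann–Romano (FDX) | arbitrary, given (A0) | no | no |
| IndBH | known graph | no | no |
| IHW-BY | known independent folds | yes | yes |
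| AdaPT, RESET | none | yes | no |
| SEEDS | arbitrary, given Assumption 1 | yes | no |

### 2.2 Related work on e-values and adaptive data analysis

Our last step is the e-BH procedure (Wang and Ramdas, 2022), with averaging over runs as in Ren and Barber (2024). Our weight functions are multiples of p-to-e calibrators (Vovk and Wang, 2021). Comparing a sequential procedure with a version that makes no false rejection is familiar from familywise error control (Goeman and Solari, 2010). Adding up total variation distances over adaptive queries, and answering queries by subsampling, come from adaptive data analysis (Bassily et al., 2016; Blanc, 2023). There the observations are independent and all of them are protected. Here only the true nulls need protection, and each observation is allowed an influence that grows as its p-value shrinks.

## 3 Methods

### 3.1 SEEDS

The learner sees all the side information. It has access to the p-values only through queries.

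1. A query consists of non-increasing functions $\phi_1,\dots,\phi_m:[0,1]\to[0,c]$. Its *price* is $\sum_i\int_0^1\phi_i(u)\,du$. With $\Sigma:=\sum_i\phi_i(p_i)$, it is answered in one of two ways, as the learner chooses.
   - An *example query* returns $(i,p_i)$ with probability $\phi_i(p_i)/(\Sigma\vee1)$, and returns nothing with the remaining probability.
   - A *count query* returns $\Sigma+U$, where $U$ is a fresh uniform variable on $[0,1]$.

2. The learner asks $K$ queries, some of which may be zero. Each is an arbitrary measurable function of the side information, a random seed and the previous answers. For every sequence of answers, the prices must add up to at most a budget $\delta$. The numbers $K$, $c$ and $\delta$ are fixed in advance.

3. The last query is an example query. Let $y_i:=\phi_i(p_i)/(\Sigma\vee1)$ be the probability with which it returns $i$.

4. Let $\bar y_i$ be the average of $y_i$ over $\nu\ge1$ independent runs of Steps 2–3. We allow $\nu=\infty$, which means the expectation given the data.

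5. Let $d$ be the dependence parameter of Assumption 1 below. Put $\omega:=1$ if the learner never asks count queries, and $\omega:=1\vee mc$ otherwise. For a prespecified $\eta>0$ with
$$\eta\ge\delta+dK^2c\,\omega,\tag{1}$$
report
$$R:=\Big\{i:\bar y_i\ge\frac{\eta}{\alpha r}\Big\},\qquad r:=\max\Big\{k\in[m]:\#\Big\{i:\bar y_i\ge\frac{\eta}{\alpha k}\Big\}\ge k\Big\}.\tag{2}$$
If there is no such $k$, report nothing. Otherwise $|R|=r$, by the maximality of $r$.

The basic query is $\phi_i(u)=1\{u\le t_i\}/k$. Its price $\sum_it_i/k$ is the usual FDR estimate for a list of $k$ discoveries made with thresholds $t_i$. If at least $k$ hypotheses pass these thresholds, an example query returns one of them uniformly at random. For instance, 100 examples from a list with an estimated FDR of $10^{-4}$ cost $0.01$. When $d=0$, the values of $K$ and $c$ play no role in (1).

### 3.2 Relationship to RESET Ensemble and Percolator

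Percolator (Käll et al., 2007) and RESET Ensemble select a positive set of confident discoveries, train on it, and select again. RESET Ensemble also compares classifiers by their numbers of discoveries. Our two kinds of query are randomized versions of these two operations. In RESET they only serve power, while validity comes from held-out decoys. In SEEDS the purity of the positive set is the source of validity, and no decoys are used.

### 3.3 SEEDS controls the FDR or FDX

The following assumption is conditional on the side information and on $N$.

**Assumption 1.** There are sets $B_i\subseteq S$, for $i\in N$, such that each false null belongs to at most $d$ of them and
$$\mathbb P\big(p_i\le t\mid(p_j)_{j\in S\setminus B_i}\big)\le t\qquad\text{for all }i\in N,\ t\in[0,1].$$

The user supplies $d$ but does not need to know the sets $B_i$. For $d=0$ this is (A0). It holds, for example, if the hypotheses form independent clusters, of unknown composition and any size, each entirely null or entirely non-null. This is a natural idealization of duplicated measurements. It is also one of marginal association tests, where a variant linked to a causal one is itself associated. Assumption 1 further covers every unknown dependency graph of maximum degree $d$, with $B_i$ the false null neighbours of $i$.

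For $I\subseteq[m]$, consider the run in which the answers are computed with $\phi_i(p_i)$ replaced by $0$ for all $i\notin I$. Let $Q^I_k$ be the law, given the data, of its *history*: the seed and the first $k$ answers. This law depends on the p-values only through $(p_i)_{i\in I}$. Error control rests on the following lemma, which says that the real run is close to the run without true nulls.

**Lemma 1.** *Under Assumption 1, any learner that satisfies Step 2 has*
$$\mathbb E\,\mathrm{TV}\big(Q_K^{[m]},Q_K^S\big)\le\delta+dK^2c\,\omega .$$

*Proof.* Let $\phi^h$ be the query asked after history $h$. Put $w_i^I(h):=\phi_i^h(p_i)$ for a count query, and $w_i^I(h):=\phi^h_i(p_i)/\big(1\vee\sum_{j\in I}\phi^h_j(p_j)\big)$ for an example query.

Let $J\subseteq I$. After history $h$, the laws of the next answer under $I$ and $J$ are within total variation distance $\sum_{i\in I\setminus J}w_i^I(h)$. For a count query, this sum is the shift between two uniform laws. For an example query, neither a given index in $J$ nor the empty answer is more likely under $I$ than under $J$, so the distance is the probability of returning an index in $I\setminus J$.

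Couple the two runs optimally at each step until they first disagree. On the event that they still agree, the law of their common history is dominated by the law of either run. Hence, for both $I'=I$ and $I'=J$,
$$\mathrm{TV}(Q_k^I,Q_k^J)\le\sum_{l=1}^k\int\sum_{i\in I\setminus J}w_i^I(h)\,Q^{I'}_{l-1}(dh).\tag{3}$$
Taking $I=[m]$ and $I'=J=S$ gives
$$\mathrm{TV}(Q_K^{[m]},Q_K^S)\le\sum_{k=1}^K\sum_{i\in N}\int\phi_i^h(p_i)\,Q^S_{k-1}(dh).\tag{4}$$

Fix $i\in N$. Let $\Delta_{ik}:=\mathrm{TV}(Q^S_{k-1},Q^{S\setminus B_i}_{k-1})$ and $\bar\phi_i^h:=\int_0^1\phi_i^h(u)\,du$. Given $(p_j)_{j\in S\setminus B_i}$, the function $u\mapsto\int\phi_i^h(u)\,Q_{k-1}^{S\setminus B_i}(dh)$ is fixed and non-increasing, and $p_i$ stochastically dominates the uniform law. Using this for the middle inequality and $0\le\phi_i^h\le c$ for the other two,
$$
\begin{aligned}
\mathbb E\int\phi_i^h(p_i)\,Q^S_{k-1}(dh)
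&\le\mathbb E\int\phi_i^h(p_i)\,Q^{S\setminus B_i}_{k-1}(dh)+c\,\mathbb E\Delta_{ik}\\
&\le\mathbb E\int\bar\phi_i^h\,Q^{S\setminus B_i}_{k-1}(dh)+c\,\mathbb E\Delta_{ik}\\
&\le\mathbb E\int\bar\phi_i^h\,Q^S_{k-1}(dh)+2c\,\mathbb E\Delta_{ik}.
\end{aligned}
$$
Summed over $i\in N$ and $k$, the first terms are at most the expected total price of the run on $S$, and so at most $\delta$.

For the second terms, apply (3) with $I'=I=S$ and $J=S\setminus B_i$. Each $j\in S$ lies in at most $d$ sets $B_i$, and $\sum_{j\in S}w_j^S(h)\le\omega$. Therefore $\sum_{i\in N}\Delta_{ik}\le(k-1)d\omega$. The lemma follows from (4) and $2\sum_{k\le K}(k-1)\le K^2$. ∎

**Theorem 1.** *Under Assumption 1, SEEDS controls the FDR at $\alpha$, for every learner and every $\nu$. With $\alpha\gamma$ in place of $\alpha$ in (2), it controls the FDX at $\alpha$ with confidence $1-\gamma$.*

*Proof.* Given the data, the expectation of $\sum_{i\in N}y_i$ is the probability that the last query returns a true null. Under $Q_K^S$ this probability is zero, so Lemma 1 gives $\mathbb E\sum_{i\in N}\bar y_i\le\eta$. By (2), $\mathrm{FDP}\le(\alpha/\eta)\sum_{i\in N}\bar y_i$, which proves the first claim. The second follows by Markov's inequality. ∎

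The factor $\gamma$ is the one that appears in the Lehmann–Romano critical values.

### 3.4 Self-training is unavoidable

Call a procedure *valid* if it controls the FDR at $\alpha$ for every $N$ and every law that satisfies (A0). A valid procedure need not look like SEEDS. Nevertheless, its discoveries can always be reached one confident example at a time.

**Theorem 2.** *Let $R$ be a valid deterministic procedure that reads the p-values after rounding them up to a finite grid in $(0,1]$ containing $1$. For every $\varepsilon\in(0,1)$ there is a learner that asks only example queries, each of price at most $\alpha/\varepsilon$, with the following property. For every vector of p-values, each query returns a new hypothesis until the set $T$ of returned hypotheses satisfies $|R\setminus T|\le\varepsilon|R|$.*

The proof, in Section B.1, uses the duality behind the merging of p-values (Vovk, Wang and Wang, 2022), in the spirit of the e-closure principle (Xu et al., 2025). Theorem 2 bounds each price whereas Theorem 1 bounds their sum, so it is not an exact converse. To obtain a sharp limit we use the next lemma. It says that if self-training stalls at a set $T$, then no valid procedure gets far beyond $T$.

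**Lemma 2.** *Let the p-values have any law. Let $\mathcal G$ be a $\sigma$-field that determines a random set $T\subseteq[m]$ and the values $(p_i)_{i\in T}$. Suppose that, for a constant $M\ge1$, we have $\mathbb P(p_i\le t\mid\mathcal G)\le Mt$ for all $t$ whenever $i\notin T$. Then every valid, possibly randomized, procedure satisfies*
$$\mathbb E\,\frac{|R\setminus T|}{|R|\vee1}\le M\alpha .$$

*Proof.* Fix a realization of the conditional law given $\mathcal G$. Define a new law in which $T$ is the set of false nulls and their p-values are fixed at the realized values. With probability $1/M$ the other p-values follow the conditional law, and otherwise they all equal $1$. This law satisfies (A0), and its FDR is at least $M^{-1}\mathbb E\big(|R\setminus T|/(|R|\vee1)\mid\mathcal G\big)$. Bound the FDR by $\alpha$ and take expectations. ∎

## 4 Power: dense setting

### 4.1 Tail-identifiable models

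Cheap queries only probe very small p-values. We therefore consider families in which that part of the distribution determines the rest.

**Definition 1.** Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be convex sets of continuous concave distribution functions on $[0,1]$ with $F(0)=0$. Suppose that each set is compact in the supremum norm and contains the uniform distribution. Their union $\mathcal F$ is *tail-identifiable* if there are bounded non-increasing functions $g_k\ge0$ with $\sum_{k\ge1}\int_0^1g_k\le1$ such that
$$\sup_k\Big|\int g_k\,dF-\int g_k\,dG\Big|=\infty\qquad\text{for all distinct }F,G\in\mathcal F.$$

The following proposition, proved in Section B.2, shows that the common models have this property even when the mixing distribution is nonparametric.

**Proposition 1.** *Each of the following families is tail-identifiable:*

1. *one-sided p-values of $z\sim\mathcal N(u,1)$, where $u\ge0$ has any distribution with bounded support;*
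2. *two-sided p-values of $z\sim\mathcal N(u,1)$, where $u$ has any distribution with bounded support;*
3. *mixtures of $\mathrm{Beta}(1-u,1)$ laws, where $u$ has any distribution with compact support in $[0,1)$.*

An atom at $u=0$ represents the true nulls. The third family contains the beta mixture used by AdaPT.

### 4.2 Results

In the *dense model*, the triples $(\mathbf x_i,1\{i\in N\},p_i)$ are i.i.d., with $\mathbf x_i$ in a Euclidean space. True null p-values are uniform given $\mathbf x_i$. For some unknown $n_0$, the distribution function $F(\cdot\mid\mathbf x)$ of $p_i$ given $\mathbf x_i=\mathbf x$ lies in $\mathcal F_{n_0}$ for every $\mathbf x$. It may depend on $\mathbf x$ in any measurable way. Our benchmark is
$$\mathrm{Opt}(\alpha):=\sup\Big\{\mathbb E F(t(\mathbf x)\mid\mathbf x):\ \mathbb E\,t(\mathbf x)\le\alpha\,\mathbb E F(t(\mathbf x)\mid\mathbf x)\Big\},$$
where $t$ ranges over measurable functions into $[0,1]$. This is the population fraction of discoveries made by weighted BH with the best possible weights (cf. Roquain and van de Wiel, 2009; Ignatiadis and Huber, 2021).

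**Theorem 3.** *Let $\mathcal F$ be tail-identifiable, $d=o(m)$ and $a\in\{\alpha,\alpha/(1+\alpha)\}$. Run SEEDS with Algorithm A1, $\nu=1$ and $\eta=\alpha$. For every $m$, it controls the FDR at $\alpha$ under Assumption 1, whether or not the dense model holds. Moreover:*

*(a) If $a=\alpha$, then in the dense model*
$$|R|/m\ge\mathrm{Opt}(\alpha)-o_P(1).$$

*(b) If $a=\alpha/(1+\alpha)$, and the true null p-values of the dense model are replaced by any p-values for which Assumption 1 holds, then*
$$|R\cap S|/m\ge(1-a)\,\mathrm{Opt}(a)-o_P(1).$$

The proof is in Section B.3. Part (a) says that, to first order, neither the learning nor the protection against dependence costs anything relative to the benchmark. Part (b) says that the power persists, at a slightly lower level, when the dependence is really present. By comparison, BY rejects only p-values below $\alpha/\log m$, so its fraction of discoveries tends to zero in every dense model.

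**Remark 1.** Some condition on the family is necessary. Let the side information take $G\ge2/\alpha$ equally likely values. For one of them, let the p-values have density $\frac12+\frac G2\,1\{p\le1/G\}$, and for the others let them be uniform. Then $\mathrm{Opt}(\alpha)>0$. If the special value is chosen at random, each p-value has a density of at most $3/2$ given the side information. By Lemma 2 with $T=\emptyset$, a valid procedure then makes any discovery with probability at most $3\alpha/2$.

## 5 Power: sparse setting

### 5.1 Hierarchical side information

Now let the side information place the hypotheses at the leaves of a tree of fixed depth $D$, as nested categories do. Each node at depth $j-1$ has $n_j$ children. The root is *active*. Each child of an active node at depth $j-1$ is active independently with probability $q_j$, and children of inactive nodes are inactive. The false nulls are the active leaves. Their p-values are $1-\Phi(z_i)$, with independent $z_i\sim\mathcal N(\sqrt{2\rho\log m},1)$ and fixed $\rho>0$, in the calibration of Donoho and Jin (2004).

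We assume that
$$\pi_j:=q_j\cdots q_D=m^{-\beta_j+o(1)},\qquad k_j:=\prod_{l>j}n_lq_l=m^{b_j+o(1)},$$
with $\beta_1\ge\dots\ge\beta_D>0$ and $b_0>b_1>\dots>b_D=0$. Here $\pi_j$ is the expected fraction of false nulls under an active node at depth $j-1$, and $k_j$ is their expected number under an active node at depth $j$. Power means $\mathbb E\big(|R\cap S|/(|S|\vee1)\big)$.

Algorithm A2 draws one confident discovery, moves to the child of the root that contains it, draws a confident discovery there, and continues down the tree. It knows neither $\rho$ nor the $q_j$.

### 5.2 Results

**Theorem 4.** *Let*
$$\rho^*:=\max_{1\le j\le D}\Big(\sqrt{\beta_j+b_j}-\sqrt{b_j}\Big)^2 .$$

*(a) Let $d+1=m^{o(1)}$. SEEDS with Algorithm A2 controls the FDR at $\alpha$ under Assumption 1. If $\rho>\rho^*$, its power tends to $1$ for any true null p-values for which Assumption 1 holds.*

*(b) If $\rho<\rho^*$, every sequence of valid procedures has power at most $\alpha+o(1)$. This holds even if the procedures know all the parameters and the true null p-values are in fact i.i.d. uniform and independent of everything else.*

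The proof is in Section B.4. Power $\alpha$ is trivial, because it is attained by rejecting everything with probability $\alpha$.

The $j$th term of $\rho^*$ is the strength at which BH, applied inside an active node at depth $j-1$, starts to make a discovery in a typical active child. Thus a valid procedure can find the signals exactly when self-training does not stall at any depth.

The threshold of BH is $\beta_1$ (cf. Arias-Castro and Chen, 2017). That of an oracle who knows the active nodes at depth $D-1$ is $\beta_D$. We always have $\beta_D\le\rho^*\le\beta_1$. For example, take $D=2$, $\beta_1=0.4$ and $\beta_2=0.1$. If $b_1=0.5$, then $\rho^*=0.1$ and SEEDS matches the oracle. If $b_1=0.05$, then $\rho^*=0.2$: SEEDS halves the threshold of BH, and no valid procedure reaches that of the oracle.

## 6 Discussion

Learning from side information does not require independent true nulls, or any knowledge of how they depend on one another. It requires some discoveries that are confident enough to learn from. Self-training, so far a device for gaining power, then supplies the error control as well.

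Several limitations remain. First, Assumption 1 with $d=o(m)$ excludes a common factor that moves all the false and true nulls together. Second, the p-values need fine resolution. The labels of a single target–decoy competition are p-values in $\{1/2,1\}$, and Lemma 2 with $M=2$ shows that a valid procedure based on them makes any discovery with probability at most $2\alpha$.

Third, the benchmark of Theorem 3 does not adapt to the proportion of true nulls. That theorem also gives no rate. Its learner extrapolates from the tail and may need a very large $m$, and we have not evaluated SEEDS on data. Since Theorem 1 holds for every learner, practical learners can be designed without further proofs of validity. Finally, it would be useful to know when prices can be reused across rounds, which would narrow the gap between Theorems 1 and 2.

## A Algorithms

### Algorithm A1: learner for the dense setting

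Fix nested partitions $\mathcal P_n$ of the covariate space that generate its Borel sets, where $\mathcal P_n$ has at most $n$ cells. Choose $J_n\ge1$ such that, for $F,G\in\mathcal F_n$,
$$\max_{k\le J_n}\Big|\int g_k\,d(F-G)\Big|\le2n^2+3\quad\Longrightarrow\quad\|F-G\|_\infty<1/n.\tag{5}$$
Section B.3 shows that $J_n$ exists. Put $\Gamma_n:=1\vee\max_{k\le J_n}g_k(0)$. Let $n$ be the largest integer with
$$(d+1)\,n^7J_n^2\Gamma_n^2\le m.\tag{6}$$
If there is none, or if $n\le4/\alpha$, report nothing. Otherwise proceed as follows.

1. Let $m_C$ be the number of hypotheses in cell $C\in\mathcal P_n$, and let $C(i)$ be the cell of $\mathbf x_i$. Call $C$ *large* if $m_C\ge m/n^2$.
2. For each large $C$ and each $k\le J_n$, ask the count query $\phi_i=1\{\mathbf x_i\in C\}\,g_k/(n^2m_C)$. Let $Z_{Ck}$ be $n^2$ times the answer.
3. Let $\hat F_C$ be the first member of a fixed dense sequence in $\mathcal F_n$ with $|Z_{Ck}-\int g_k\,d\hat F_C|\le n^2+2$ for all $k\le J_n$. If there is none, take the uniform distribution.
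4. For thresholds $t=(t_C)$ in $[0,1]$, put
$$\tau(t):=\sum_{C\text{ large}}\frac{m_C}m\,t_C,\qquad\hat H(t):=\sum_{C\text{ large}}\frac{m_C}m\,\hat F_C(t_C)-\frac2n .$$
Call $t$ *feasible* if $\hat H(t)\ge1/n$ and $\tau(t)\le(a-2/n)\hat H(t)$. Let $\hat t$ maximize $\hat H$ over the feasible set.
5. The last query is $\phi_i(u)=(\alpha/a)\,1\{u\le\hat t_{C(i)}\}/(m\hat H(\hat t))$ in large cells, and zero elsewhere. If no $t$ is feasible, it is zero everywhere.

### Algorithm A2: learner for the sparse setting

Put $L:=\lceil\log^2m\rceil$, $\delta_0:=e^{-\sqrt{\log m}}$ and $c:=\delta_0/(d+1)$. Identify each node with the set of leaves below it. Start with $C$ equal to the root, and repeat the following $D$ times.

1. Draw $t$ uniformly from $\{2^{-1},\dots,2^{-L}\}$.
2. Ask the example query $\phi_i(u)=1\{i\in C,\ u\le t\}\cdot\min\{\delta_0/(t|C|),\,c\}$.
3. If an example is returned, replace $C$ by its child that contains the example. Otherwise make all remaining queries zero.

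Run SEEDS with $\eta=2D^2\delta_0$ and $\nu=\infty$. Then $\bar y_i$ is the probability that this walk ends at leaf $i$. It is a product of $D$ explicit transition probabilities, so the discovery list is deterministic.

## B Proofs

### B.1 Proof of Theorem 2

Let $\mathcal U$ be the grid. Fix $T\ne[m]$ and the rounded values of $(p_i)_{i\in T}$. For $v\in\mathcal U^{[m]\setminus T}$, let $f(v)$ be the value of $|R\setminus T|/(|R|\vee1)$ when the other p-values equal $v$. Consider the linear program
$$\text{maximize }\sum_v\xi(v)f(v)\quad\text{subject to }\xi\ge0,\quad\sum_{v:\,v_i\le s}\xi(v)\le s\quad(i\notin T,\ s\in\mathcal U).$$
A feasible $\xi$ has total mass at most $1$. Placing the missing mass at $(1,\dots,1)$ gives a law that satisfies (A0) with $S=T$, and does not decrease the objective. Since $R$ is valid, the value of the program is at most $\alpha$.

By duality there are $\lambda_{is}\ge0$ with $\sum_{i,s}\lambda_{is}s\le\alpha$ and $\sum_{i,s}\lambda_{is}1\{v_i\le s\}\ge f(v)$ for all $v$. When the examples so far form the set $T$, the learner asks
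$$\phi_i(u)=\frac1\varepsilon\sum_{s\in\mathcal U}\lambda_{is}1\{u\le s\}\quad(i\notin T),\qquad\phi_i=0\quad(i\in T).$$
This query depends only on the examples, and its price is at most $\alpha/\varepsilon$. Rounding up does not change $\phi_i(p_i)$. If $|R\setminus T|>\varepsilon|R|$, then $\Sigma>1$, so a hypothesis outside $T$ is returned with probability one. ∎

### B.2 Proof of Proposition 1

In the second family we may take $u\ge0$. Let $\mathcal F_n$ consist of the mixtures over $u\in[0,n]$ in the normal families, and over $u\in[0,1-1/n]$ in the beta family. All the densities are non-increasing, so the distribution functions are concave. The set $\mathcal F_n$ is convex. It is compact because weak convergence of the mixing laws gives pointwise convergence to a continuous distribution function, and such convergence is uniform.

For the three families, respectively, define
$$\Lambda_k(p):=e^{k\Phi^{-1}(1-p)-k^2/2},\qquad\cosh\!\big(k\Phi^{-1}(1-p/2)\big)e^{-k^2/2},\qquad e^k\,1\{p\le e^{-k}\}.$$
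These functions are non-increasing. Under parameter $u$ their means are $e^{ku}$, $\cosh(ku)$ and $e^{ku}$, so each integrates to $1$. Put $g_k:=(\Lambda_k\wedge e^{k^3})/(2k^2)$, which gives $\sum_k\int g_k\le1$.

The truncation has no effect in the beta family. In the normal families $\mathbb E_u\Lambda_k^2\le e^{k^2+2ku}$. The truncation therefore lowers the mean by at most $e^{k^2+2kn-k^3}$, which is bounded in $k$.

Suppose that $F,G\in\mathcal F_n$ and that $\int g_k\,d(F-G)$ is bounded in $k$. Let $\sigma$ be the difference of their mixing laws, written in the variable $y=e^u\in[1,e^n]$. In all three cases we obtain $\int y^k\,d\sigma=O(k^2)$.

We finish with the theorem on bounded moments (Mikusiński, 1951), whose short proof we include. For $|w|>e^n$,
$$\int\frac{\sigma(dy)}{w-y}=\sum_{k\ge0}w^{-k-1}\int y^k\,d\sigma .$$
The series converges for all $|w|>1$. It therefore continues the Cauchy transform of $\sigma$ analytically across $(1,\infty)$. By Stieltjes inversion, $\sigma$ vanishes on $(1,\infty)$. Its total mass is zero, so $\sigma=0$ and $F=G$. ∎

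### B.3 Proof of Theorem 3

We use two standard facts. First, for a bounded non-increasing $g\ge0$,
$$\Big|\int g\,d(F-G)\Big|\le g(0)\,\|F-G\|_\infty .\tag{7}$$
Second, the empirical distribution function of $l$ i.i.d. variables is more than $s$ away from the true one, in supremum norm, with probability at most $2e^{-2ls^2}$ (DKW; Massart, 1990).

*The algorithm is well defined.* The pairs $(F,G)\in\mathcal F_n^2$ with $\|F-G\|_\infty\ge1/n$ form a compact set. By Definition 1 it is covered by the sets $\{|\int g_k\,d(F-G)|>2n^2+3\}$, which are open by (7). A finite subcover gives $J_n$. The optimization in Step 4 has countably many possible inputs, so any fixed choice of maximizer is measurable. Since $d=o(m)$, we have $n\to\infty$.

*Error control.* The count queries cost at most $1/n^2$ per cell, and at most $1/n$ in total. By feasibility, the last query costs at most $(\alpha/a)(a-2/n)\le\alpha-2/n$. So we may take $\delta=\alpha-1/n$, $K=2nJ_n$, $c=2n\Gamma_n/m$ and $\omega=2n\Gamma_n$. By (6) and $n>4$,
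$$dK^2c\,\omega\le16/n^3\le1/n .\tag{8}$$
Thus (1) holds with $\eta=\alpha$, and Theorem 1 applies.

*Estimation.* Assume the dense model, with $m$ so large that $n\ge n_0$. Let $F_C$ be the distribution function of $p_i$ given $\mathbf x_i\in C$. It lies in $\mathcal F_n$, because that set is closed and convex. Let $\mathbb F_C$ be its empirical version, and let $\mathcal E$ be the event that $\|\mathbb F_C-F_C\|_\infty\le1/(n\Gamma_n)$ for all large cells. By DKW, applied given the cell memberships, and by (6), we have $\mathbb P(\mathcal E^c)\le2ne^{-2n^3}$.

Now $Z_{Ck}=\int g_k\,d\mathbb F_C+n^2U$. On $\mathcal E$, (7) gives $|Z_{Ck}-\int g_k\,dF_C|\le n^2+1$. Hence the search in Step 3 succeeds, and (5) yields
$$\|\hat F_C-F_C\|_\infty<1/n,\qquad\|\hat F_C-\mathbb F_C\|_\infty\le2/n .$$
If a feasible $t$ exists, let $A$ be the set of $i$ in large cells with $p_i\le\hat t_{C(i)}$. On $\mathcal E$,
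$$|A|\ge m\hat H(\hat t).\tag{9}$$

*The value of the maximum.* We may assume that $\mathrm{Opt}(a)>0$. Fix $\varepsilon\in(0,\mathrm{Opt}(a))$. Take a function $t$ that satisfies the constraint in $\mathrm{Opt}(a)$ and has value above $\mathrm{Opt}(a)-\varepsilon$.

As $a<1$, the functions $F(\cdot\mid\mathbf x)$ are not almost surely uniform. They all lie above the uniform distribution function, so their average $\bar F\in\mathcal F$ is not uniform either. If $\bar F(s)/s$ were bounded, then $\int g_k\,d\bar F$ would be bounded, contrary to Definition 1. So some constant $s$ satisfies $s<a\bar F(s)$. By concavity, $t^*:=(1-\kappa)t+\kappa s$ with small $\kappa>0$ has
$$H:=\mathbb EF(t^*(\mathbf x)\mid\mathbf x)>\mathrm{Opt}(a)-\varepsilon,\qquad\mathbb E\,t^*(\mathbf x)<aH .$$

Put $t^\circ_C:=\mathbb E(t^*(\mathbf x)\mid\mathbf x\in C)$. The cells that are not large hold at most $m/n$ hypotheses. So, on $\mathcal E$,
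$$\tau(t^\circ)\le\frac1m\sum_it^\circ_{C(i)},\qquad\hat H(t^\circ)\ge\frac1m\sum_iF_{C(i)}\big(t^\circ_{C(i)}\big)-\frac4n .$$
Both sums consist of i.i.d. terms in $[0,1]$. The terms of the first have mean $\mathbb E\,t^*(\mathbf x)$. The mean of the terms of the second tends to $H$, by martingale convergence, the continuity of $F(\cdot\mid\mathbf x)$ and bounded convergence. Hence, with probability tending to one, $t^\circ$ is feasible and
$$\hat H(\hat t)\ge\mathrm{Opt}(a)-\varepsilon.\tag{10}$$

*Part (a).* Whenever the last query has $\Sigma\ge1$, we have $y_i=1\{i\in A\}/|A|$, and (2) with $\eta=\alpha$ gives $R=A$. For $a=\alpha$, (9) says that $\Sigma\ge1$. Now combine (9) and (10).

*Part (b).* First keep the i.i.d. data. Apply DKW to the true nulls of each cell. By (6), with probability at least $1-2ne^{-2n}$, every cell $C$ has at most $m_Cs+m/n^3$ true null p-values in $[0,s]$, simultaneously for all $s$. By feasibility we then have
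$$|A\cap N|\le m\tau(\hat t)+m/n^2\le am\hat H(\hat t).$$
Together with (9), this shows that, with probability tending to one, both (10) and
$$|A\cap S|\ge(1-a)\,m\hat H(\hat t)\tag{11}$$
hold.

The event that (10) and (11) hold is determined by the side information, $S$, the false null p-values and the answers to the count queries. Apply Lemma 1 to the count queries alone. By (8), the law of their answers is within expected total variation distance $2/n$ of their law in the run on $S$. This is true both for the i.i.d. data and for the data with replaced true nulls, and the run on $S$ is the same in both cases.

So (10) and (11) also hold with probability tending to one after the replacement. Since $(\alpha/a)(1-a)=1$, (11) gives $\Sigma\ge1$, and hence $R=A$. ∎

### B.4 Proof of Theorem 4

We begin with two observations. First, $n_lq_l=k_{l-1}/k_l\to\infty$. Applying Chebyshev's inequality one generation at a time, an active node at depth $j$ therefore contains $k_j(1+o_P(1))$ false nulls. In particular $|S|=k_0(1+o_P(1))$.

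Second, fix a leaf $i$ with ancestors $C_0\supset\dots\supset C_D=\{i\}$. Conditioning on $i\in S$ forces the activations along this path and leaves the other activation coins unchanged. So it can only increase the number of false nulls in an active $C_j$. The siblings of $C_{l+1}$ contain at most $k_l$ false nulls on average, so for large $m$,
$$\mathbb E\big(|S\cap C_j|\ \big|\ i\in S\big)\le\sum_{l\ge j}k_l\le(D+1)k_j .\tag{12}$$

Note also that $\rho$ exceeds the $j$th term of $\rho^*$ if and only if $\rho+2\sqrt{\rho b_j}>\beta_j$, and likewise for the reverse strict inequality.

*Part (a).* The learner has $K=D$, $\delta=D\delta_0$ and $\omega=1$. So (1) holds, and Theorem 1 gives FDR control.

Let $\rho>\rho^*$. For $j<D$, choose $v_j\in(0,\sqrt{b_j})$ with $\rho+2v_j\sqrt\rho>\beta_j$, and let $t_j$ be a grid point within a factor $2$ of $m^{-(\sqrt\rho+v_j)^2}$. Let $t_D$ be a grid point within a factor $2$ of $m^{-(\rho+\beta_D)/2}$. Let $\theta_j$ be the probability that a false null has $p\le t_j$. The normal tail estimate gives $\theta_j=m^{-v_j^2+o(1)}$ for $j<D$, and $\theta_D\to1$. Put $\lambda_j:=k_{j-1}\theta_j$. For some $\varepsilon>0$ and all large $m$,
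$$\frac{\pi_j\theta_j}{t_j}\ge m^\varepsilon\ \text{ and }\ \lambda_j\ge m^\varepsilon\quad(j\le D),\qquad k_j\theta_j\ge m^\varepsilon\quad(j<D).\tag{13}$$

Let $X_j(C):=\#\{l\in C:p_l\le t_j\}$. Since $k_{j-1}=|C_{j-1}|\pi_j$, (13) implies that $\min\{\delta_0/(t_j|C_{j-1}|),c\}\ge1/\lambda_j$ for large $m$. The threshold $t_j$ is drawn with probability $1/L$. So, given the data, the walk moves from $C_{j-1}$ to $C_j$ with probability at least
$$\frac1L\cdot\frac{X_j(C_j)}{\lambda_j\vee X_j(C_{j-1})}.\tag{14}$$

Condition on $i\in S$. By (12), (13) and the marginal validity of the true null p-values,
$$\mathbb E\,X_j(C_{j-1})\le(D+1)\lambda_j+t_j|C_{j-1}|\le(D+2)\lambda_j .$$
By Markov's inequality, $X_j(C_{j-1})\le L\lambda_j$ with probability tending to one. We also have $X_j(C_j)\ge k_j\theta_j/2$ with probability tending to one. For $j<D$ this follows from the two observations and $k_j\theta_j\to\infty$. For $j=D$ it follows from $\theta_D\to1$. These probabilities converge uniformly in $i$.

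Multiplying (14) over $j$ shows that, with conditional probability tending to one,
$$\bar y_i\ge\prod_{j=1}^D\frac{k_j}{2L^2k_{j-1}}=\frac1{(2L^2)^Dk_0}.$$
Let $S'$ be the set of false nulls that satisfy this inequality. Then $\mathbb E|S\setminus S'|=o(k_0)$, so $|S'|/|S|\to1$ in probability.For large $m$ we have $(2L^2)^{-D}\ge2\eta/\alpha$. When $|S'|\ge k_0/2$, every $i\in S'$ therefore has $\bar y_i\ge\eta/(\alpha|S'|)$. By (2) this gives $r\ge|S'|$ and $S'\subseteq R$, so the power tends to $1$.

*Part (b).* Let $\rho<\rho^*$. Then there are $j$ and $v>\sqrt{b_j}$ with $\rho+2v\sqrt\rho<\beta_j$. Call a false null *high* if $z_i>(\sqrt\rho+v)\sqrt{2\log m}$. This has probability at most $m^{-v^2}$. At values of $z_i$ that are not high, the density of a false null p-value is at most $m^{\rho+2v\sqrt\rho}$.

Call a node at depth $j$ *flagged* if it contains a high false null, and let $T$ be the set of all false nulls in flagged nodes. By (12),
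$$\mathbb P(i\in T\mid i\in S)\le(D+1)k_jm^{-v^2}\to0,$$
so $|T|=o_P(k_0)$.

Let $\mathcal G$ record which nodes at depth $j-1$ are active, together with $T$ and $(p_i)_{i\in T}$. It then also determines which nodes are flagged. Given the active nodes at depth $j-1$, the subtrees rooted at depth $j$ are independent.

Let $i\notin T$. If $C_{j-1}$ is inactive or $C_j$ is flagged, then $i$ is a true null, and $p_i$ is uniform given $\mathcal G$. Otherwise, the law of $p_i$ given $\mathcal G$ is its law given that $C_{j-1}$ is active and $C_j$ is not flagged. Given only that $C_{j-1}$ is active, $i$ is a false null with probability $\pi_j$, and $C_j$ is flagged with probability at most $k_jm^{-v^2}$. The conditional density of $p_i$ is therefore at most
$$M:=\frac{1+\pi_j\,m^{\rho+2v\sqrt\rho}}{1-k_jm^{-v^2}}=1+o(1).$$

Lemma 2 gives $\mathbb E\big(|R\setminus T|/(|R|\vee1)\big)\le\alpha+o(1)$. Fix $\varepsilon>0$. On the event $|R\cap S|>\varepsilon|S|$, this ratio is at least $1-|T|/(\varepsilon|S|)=1-o_P(1)$. The event thus has probability at most $\alpha+o(1)$, and the power is at most $\alpha+\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
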